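# Spike Jitter Sets a Sharp Limit to Noise Suppression by Synchrony

Claude

*Autonomous unpublished manuscript*

## Abstract

Two neurons that share synchronous afferents can be more correlated than their inputs. We determine how far this effect can go for any neuron model that reads its pooled input train. The shared input is a multiple interaction process with copy probability $p$, volley rate $\lambda$, mean volley size $m$ and jitter density $h$. The private input is Poisson.

For every bounded $h$, the largest possible output correlation $R$ obeys $1/R\ge 1/\rho_{\rm in}-\|h\|_\infty/\lambda$, where $\rho_{\rm in}$ is the long-window count correlation of the excitatory inputs. The main result concerns high correlation. Let the number of afferents grow with all other parameters fixed and $p\le1/2$. Then

$$-\ln(1-R)\sim\sqrt{\frac{m\ln W}{2(1-p)}},\qquad\text{where } m|\hat h(W)|^2=1 .$$

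This holds if $h$ has exponentially bounded tails and a Fourier transform $\hat h$ without real zeros that decays like $|\omega|^{-\alpha}$, $\alpha>1$, or like $e^{-|\omega|^\gamma}$. For Gaussian jitter the exponent is $\frac12\sqrt{m\ln\ln m/(1-p)}$. The limit applies on every time scale, and a causal spiking unit attains it in long counting windows.

## Author summary

A neuron that fires once per synchronous volley discards the noise in its input. If volleys are perfectly sharp, an ideal neuron can do so without error. Real volleys are dispersed in time and sometimes run into each other. We show that a long, dense run of volleys can hide one additional volley from any observer. For large volleys and a broad class of smooth jitter distributions, these rare runs determine how much noise suppression is possible.

## 1 Introduction

Neurons with common afferents fire in a correlated way, but usually pass on only part of the correlation they receive [2]. For common Gaussian input, no non-linearity can produce a gain, by Gebelein's inequality [3]. A similar inequality holds for overlapping sums of independent, identically distributed sources [4].

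Schultze-Kraft, Diesmann, Grün and Helias [1] showed that synchrony removes this restriction. They drove two integrate-and-fire neurons with a shared multiple interaction process (MIP) [5] and private Poisson noise. At low input correlation the transmission coefficient was typically below one. At high input correlation it exceeded one, because the neurons fired on the volleys and ignored the noise. Their analysis treats specific neuron models by simulation and approximation. It leaves open how much noise could be removed by the best possible neuron.

Later work gives exact moments of the subthreshold voltage under synchronous input [6]. The closest model-independent result is due to Chang and Chen [7], who computed the maximal correlation of any bivariate Lévy process. This covers the MIP with exactly coincident spikes, where the answer is one, since a coincidence can only come from the shared input. The question therefore becomes non-trivial when the spikes of a volley are jittered, as in the thinning and shift construction [8]. The input then has dependent increments, and the formula of [7] no longer applies. As we recall it, the journal version of [1] examines jitter by simulation. We know of no published model-independent bound for this case.

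Here we derive such bounds and show that the one for high correlation has the exact exponent. We borrow the Poisson variance formulas of [9], a constrained Poincaré argument of Martinelli and Toninelli [10], deconvolution kernels and their two standard smoothness classes [11], and the usual Hellinger bound for maximum likelihood [12]. The new steps are a rearrangement of volleys that conceals an additional one, and a counting rule whose error probability matches the cost of this rearrangement.

In Sec. 2 we introduce the model. Sec. 2.1 separates shared from private variability, and Sec. 2.2 states the results. Sec. 2.3 treats low correlation. Sec. 2.4 proves the limit at high correlation, and Sec. 2.5 constructs a unit that attains it. Sec. 3 discusses the mechanism and the limitations.

## 2 Results

Each of two neurons has $N$ excitatory afferents of equal weight and rate $\nu_{\rm in}$. Of these, $K=cN$ are shared, with $0<c<1$. Mother events form a Poisson process of rate $\lambda=\nu_{\rm in}/p$. A mother at time $t$ is copied independently to each shared afferent with probability $p$, and each copy is displaced by an independent jitter of density $h$. The copies form the *volley* $\xi_t$. Its size $k$ is binomial with mean $m=Kp$.

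Spike trains are written as counting measures. With $Y$ the sum of all volleys, neuron $a=1,2$ receives the pooled train

$$X_a=Y+Z_a .$$

The private trains $Z_a$ are independent Poisson processes of rate $r=\beta m$, where $\beta=\lambda(1-c)/c$. The correlation $\rho_{\rm in}$ of the input counts in long windows satisfies

$$\frac{\rho_{\rm in}}{1-\rho_{\rm in}}=\frac{\lambda\,\mathbb E k^2}{r}=\frac{c}{1-c}\,(1+m-p).\tag{1}$$

We study the maximal correlation

$$R=\sup_{f_1,f_2}\operatorname{Corr}[f_1(X_1),f_2(X_2)]$$

over square-integrable functionals of the entire trains. It bounds the output count correlation of any two uncoupled neurons in any time window. Counting input spikes gives $R\ge\rho_{\rm in}\ge c$.

Independent intrinsic noise does not raise this bound, and neither does the Poisson inhibition of [1] with shared fraction $c$. The inhibitory pair has maximal correlation $c$, and the maximal correlation of a collection of independent pairs is the largest of the individual values [7, Theorems 1.2 and 2.2].

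### 2.1 Separating shared and private variability

For a bounded functional $f$ and a fixed train $x$, put

$$g(x)=\mathbb E f(x+Z),\qquad v(x)=\operatorname{Var}f(x+Z).$$

Then $\operatorname{Var}f(X_a)=\operatorname{Var}g(Y)+\mathbb Ev(Y)$, and the covariance of two outputs is $\operatorname{Cov}[g_1(Y),g_2(Y)]$. Since bounded functionals are dense, the Cauchy–Schwarz inequality shows that

$$\operatorname{Var}g(Y)\le\Gamma\,\mathbb Ev(Y)\ \text{ for all bounded } f\quad\Longrightarrow\quad R\le\frac{\Gamma}{1+\Gamma}.\tag{2}$$

We use two facts about Poisson processes [9, Eqs. (1.4) and (1.8)]. Let $\nabla_sg(x)=g(x+\delta_s)-g(x)$. If $Z$ has intensity $r(s)$, then

$$v(x)=\sum_{n\ge1}\frac1{n!}\int\big(\nabla_{s_1}\cdots\nabla_{s_n}g(x)\big)^2\prod_{i=1}^n r(s_i)\,ds_i .\tag{3}$$

For the Poisson process of volleys, the Poincaré inequality reads

$$\operatorname{Var}g(Y)\le\lambda\int\mathbb E\big(g(Y+\xi_t)-g(Y)\big)^2dt .\tag{4}$$

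We also use two standard inequalities [13].

- *Efron–Stein.* If $F$ is a function of independent variables and $F_i$ does not depend on the $i$th one, then $\operatorname{Var}F\le\sum_i\mathbb E(F-F_i)^2$.
- *Bernstein.* A sum of independent Bernoulli and Poisson variables with total variance $\sigma^2$ deviates from its mean by $x$ or more with probability at most $2\exp[-x^2/(2\sigma^2+2x/3)]$.

The *overlap* $\operatorname{ov}(P,P')$ of two probability laws is the mass of $\min(P,P')$. It is jointly concave. Integrating $(a-b)^2\le2(f-a)^2+2(f-b)^2$ against $\min(P,P')$ gives

$$\operatorname{ov}(P,P')\,(\mathbb E_Pf-\mathbb E_{P'}f)^2\le2\,(\operatorname{Var}_Pf+\operatorname{Var}_{P'}f).\tag{5}$$

Finally, a volley of Poisson size would be a Poisson process of intensity $mh(\cdot-t)$. Let $\pi_\mu$ be the Poisson distribution with mean $\mu$. For fixed $p<1$, the true volley has density $\phi(k)=\pi_{K-m}(K-k)/\pi_K(K)$ with respect to that process, and

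$$\phi\le C,\qquad \phi(k)\ge\exp\Big(-\frac{(k-m)^2}{2(K-\max(k,m))}\Big)\quad(k<K).\tag{6}$$

The upper bound is Stirling's formula. For the lower bound, note that $\pi_a(a)$ decreases in $a$, that $\pi_b(a)=\pi_a(a)e^{-(a\ln(a/b)-a+b)}$, and that

$$a\ln(a/b)-a+b\le\frac{(a-b)^2}{2\min(a,b)}.\tag{7}$$

### 2.2 Optimal Correlation Transmission

The first result holds for any number of afferents.

**Theorem 1.** *For every bounded jitter density, every $K\ge1$ and every $0<p\le1$,*

$$\frac1{\rho_{\rm in}}-\frac{\|h\|_\infty}{\lambda}\le\frac1R\le\frac1{\rho_{\rm in}}.$$

For the second, let $\hat h(\omega)=\int h(t)e^{-\mathrm i\omega t}dt$. Call $h$ *regular* if $h(t)\le Ce^{-|t|/\tau}$ for some $C$ and $\tau$, if $\hat h$ has no real zero, and if one of the following holds as $|\omega|\to\infty$:

- (P) $|\hat h(\omega)|=|\omega|^{-\alpha+o(1)}$ with $\alpha>1$;
- (S) $-\ln|\hat h(\omega)|=|\omega|^{\gamma+o(1)}$ with $\gamma>0$.

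Let $W$ be the smallest positive solution of $m|\hat h(W)|^2=1$. Near this frequency, the contribution of synchrony to the input cross-spectrum falls to that of the individual shared spikes. We have $\ln W\sim(\ln m)/(2\alpha)$ in case (P) and $\ln W\sim(\ln\ln m)/\gamma$ in case (S).

**Theorem 2.** *Fix $c$, $\nu_{\rm in}$, $0<p\le1/2$ and a regular $h$. As $N\to\infty$,*

$$-\ln(1-R)\sim\Lambda:=\sqrt{\frac{m\ln W}{2(1-p)}} .$$

*There are causal spiking units with a clock and finite memory, depending on $N$, whose count correlation in sufficiently long windows is $1-e^{-(1+o(1))\Lambda}$.*

For comparison, $1-\rho_{\rm in}$ is of order $1/m$. Three examples follow.

| Jitter | $-\ln(1-R)$ to leading order |
|---|---|
| Gaussian | $\frac12\sqrt{m\ln\ln m/(1-p)}$ |
| Laplace | $\frac12\sqrt{m\ln m/(2(1-p))}$ |
| Gamma of shape $\alpha>1$ | $\frac12\sqrt{m\ln m/(\alpha(1-p))}$ |

In the proof of Theorem 2 we fix a small $\eta>0$, put $W_\pm=W^{1\pm\eta}$, and take $m$ large. Constants $C$ may change from line to line and depend on $\eta$ and the fixed parameters, but not on $m$ or $f$. For small $\eta$, both (P) and (S) give

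$$W_+\le m^{1/2-1/C},\qquad|\omega\hat h(\omega)|\le W_+/\sqrt m\quad\text{for }|\omega|\ge W_+ .\tag{8}$$

Since $|\omega|^\epsilon\hat h$ is integrable for some $\epsilon>0$, the density $h$ is Hölder continuous. With the tail bound this yields

$$\|h-h(\cdot-s)\|_\infty+\|h-h(\cdot-s)\|_1\le C|s|^{1/C}.\tag{9}$$

We also fix a real Schwartz function $\psi$ with $\hat\psi=1$ on $[-1,1]$ and $\hat\psi=0$ outside $[-2,2]$.

### 2.3 The Bound in the Low Correlation Limit

We prove Theorem 1, whose right inequality is $R\ge\rho_{\rm in}$. Write $H=\|h\|_\infty$ and $(k)_n=k!/(k-n)!$. A volley with spikes $s_1,\dots,s_k$ changes $g$ by

$$g(x+\xi_t)-g(x)=\sum_{\emptyset\ne A\subset\{1,\dots,k\}}\nabla_Ag(x),\qquad\nabla_A=\prod_{i\in A}\nabla_{s_i}.$$

Apply the Cauchy–Schwarz inequality with weights $w_n=(k)_nH^{n-1}r^{-n}$:

$$\big(g(x+\xi_t)-g(x)\big)^2\le\Big(\sum_{n=1}^k\binom knw_n\Big)\sum_A\frac{(\nabla_Ag(x))^2}{w_{|A|}} .$$

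At fixed $k$, average the last sum over the jitters and integrate over $t$. Because $\int\prod_{i=1}^nh(s_i-t)\,dt\le H^{n-1}$, the result is at most the series (3). By (4), condition (2) therefore holds with

$$\Gamma=\frac\lambda H\sum_{n\ge1}\mathbb E\Big[(k)_n\binom kn\Big]\Big(\frac Hr\Big)^n .$$

For $n\le K$, let $k'$ be binomial with parameters $K-n$ and $p$. Then

$$\mathbb E\Big[(k)_n\binom kn\Big]=(K)_np^n\,\mathbb E\binom{n+k'}n\le m^n\sum_i\binom ni\mathbb E\binom{k'}i\le m^n(1+m-p)^n=(\mathbb Ek^2)^n .$$

If $H\,\mathbb Ek^2<r$, the geometric series gives $1/\Gamma\ge r/(\lambda\mathbb Ek^2)-H/\lambda$. Otherwise this inequality is trivial. Adding one to both sides and using (1) and (2) proves the theorem. ∎

Hence $R/\rho_{\rm in}\to1$ as $\rho_{\rm in}\to0$ at fixed $p$, $\nu_{\rm in}$ and $h$. As an example, take $\nu_{\rm in}=10$ Hz and the weakest synchrony studied in [1], $p=0.001$. Gaussian jitter with standard deviation 1 ms gives $H/\lambda<0.04$. Then $R<1.05\,\rho_{\rm in}$ for every $N$ and $c$, whereas $R=1$ without jitter as soon as $K\ge2$.

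### 2.4 The Bound in the High Correlation Limit

We now show that $-\ln(1-R)\le(1+o(1))\Lambda$. Put

$$n=\Big\lceil\sqrt{\frac{m}{8(1-p)\ln W}}\Big\rceil,\qquad L=4n/\lambda .$$

Then $n^2=o(m)$, and both $n\ln W$ and $m/(8(1-p)n)$ are asymptotic to $\Lambda/2$.

Steps 1–4 concern a single *block*, an interval of length $L$. In these steps the private noise has the reduced intensity $m\beta_0(t)$, where

$$\beta_0(t)=\epsilon_0\,e^{-\operatorname{dist}(t,\,\text{block})/\tau}$$

and $\epsilon_0$ is a small constant. Thus $h(\cdot-t)\le C\beta_0$ for every $t$ in the block. Let $Y_i$ be the sum of the first $i$ terms of a sequence of independent volleys with mothers uniform in the block. Let $Q_i$ be the law of $Y_i+Z$.

**Step 1. Concealing one mother.** Mothers at times $t_i$ produce the input rate $mS$, with $S=\beta_0+\sum_ih(\cdot-t_i)$. We construct coupled random configurations of $n$ and $n+1$ mothers whose profiles $S$ and $S'$ satisfy, uniformly,

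$$I:=\int\frac{(S-S')^2}{\min(S,S')}\,dt\le\frac{1+o(1)}n .\tag{10}$$

Take the block to be $[-1,L-1]$. Let $j=DW_+$, with a large constant $D$, and use the rescaled time $s=jt$. The first configuration consists of the points

$$s_i=i+x_i,\qquad i=1,\dots,n,$$

with $x$ uniform in $[0,1]^n$. The second consists of displaced points $s_i+z_i$ and an additional point $s_0$, independent of $x$ and uniform in $[n/2,n/2+1]$. We choose $z$ so that the extra mass appears evenly spread.

Put $b=n/\ln m$. Let $\Psi$ rise linearly from 0 to 1 on $[b,n-b]$ and be constant on either side. Let $d=\mathbf 1_{[s_0,\infty)}-\Psi$ and $\psi_D(s)=\psi(s/D)/D$, and define

$$\zeta_z(s)=\psi_D*d\,(s)-\sum_{i=1}^n\int_{x_i}^{x_i+z_i}\big[\psi_D(s-i-y)-\psi_D(s-i)\big]dy .$$

We solve the equations $z_i=\zeta_z(i)$. Fix a large $A$, and let

$$w(s)=\big(1+\operatorname{dist}(s,[b,n-b])/D\big)^{-A}.$$

Then $|\psi_D*d|\le C_0w$, with $C_0$ independent of $D$. For $|y|\le1+2C_0\le D$, the bracket is bounded in modulus by

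$$a_i(s)=C_1D^{-2}(1+|s-i|/D)^{-A-2},$$

again with $C_1$ independent of $D$. Also $w(i)\le w(s)(1+|s-i|/D)^A$. A large $D$ therefore ensures

$$\sum_ia_i(s)\le\tfrac18,\qquad\sum_ia_i(s)w(i)\le\tfrac18w(s).$$

The map $z\mapsto(\zeta_z(i))_i$ thus preserves the box $|z_i|\le2C_0w(i)$. In the maximum norm it is $\frac18$-Lipschitz in $z$ and $\frac14$-Lipschitz in $x$. It has a unique fixed point in the box, and this fixed point is $\frac12$-Lipschitz in $x$. The corresponding function $\zeta=\zeta_z$ satisfies $|\zeta|\le2C_0w$.

The counting functions of the two configurations differ by $\Psi+u$, where

$$u=d-\sum_i\mathbf 1_{[s_i,\,s_i+z_i]}$$

and the indicator carries a minus sign if $z_i<0$. The function $u$ is bounded by a constant and $\|u\|_2^2\le Cn$. By construction $\zeta=\psi_D*(u+\sum_iz_i\delta_i)$, so $\hat\zeta$ vanishes outside $[-2/D,2/D]$. For $|\omega|\le1/D$, Poisson summation gives

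$$\hat u(\omega)=\hat\zeta(\omega)-\sum_{i=1}^n\zeta(i)e^{-\mathrm i\omega i}=\sum_{i\notin\{1,\dots,n\}}\zeta(i)e^{-\mathrm i\omega i}=O(b^{1-A}).$$

In the original time, $S'-S$ is the derivative of $(\Psi+u)(j\,\cdot)$ convolved with $h$. The part due to $\Psi$ has $L^2$ norm at most $\sqrt{j/(n-2b)}$. For the part due to $u$, use the last display below the frequency $W_+$ and (8) above it. This bounds its norm by

$$C\sqrt j\,b^{1-A}+C\frac{W_+}{\sqrt m}\sqrt{\frac nj}=o\big(\sqrt{j/n}\big).$$

Hence $\|S-S'\|_2^2\le(1+o(1))j/n$.

Where $jt\in[b/4,n-b/4]$, both $S$ and $S'$ are at least $(1-o(1))j$. This is convergence of Riemann sums, since $j\to\infty$ and $b/j\ge m^{1/C}$. That region contributes at most $(1+o(1))/n$ to $I$.

On its complement, $\int|S-S'|\le m^{-2}$ for large $A$. Indeed, the mothers with $b/2\le i\le n-b/2$ and the additional one contribute only exponentially small tails. The others are displaced by $O(b^{-A})$, so (9) applies. Since $|S-S'|\le Cn\beta_0$ everywhere, the complement contributes $O(n/m^2)$. This proves (10).

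We also need the probability cost of these configurations. For fixed $s_0$, the map $x\mapsto x+z$ is injective with a 2-Lipschitz inverse. The labelled second configuration therefore has density at most $2^n$. The displacements are bounded, so an unordered configuration admits at most $C^{n+1}$ labellings. Relative to $n+1$ independent uniform mothers in the block, its density is thus at most

$$\frac{(2C)^{n+1}(jL)^{n+1}}{(n+1)!}\le(C'W_+)^{n+1}.\tag{11}$$

The same final bound holds for the first configuration relative to $n$ uniform mothers.

**Step 2. Making the spike trains agree.** Fix a pair of configurations from Step 1, and let $\bar S=(S+S')/2$. For the first, let $P$ be the joint law of the volleys and the noise. Let $P_0$ be the version with Poisson volley sizes. Let $\tilde P$ arise from $P_0$ by multiplying all intensities by $\bar S/S$. Under $\tilde P$, the pooled train is Poisson with intensity $m\bar S$.

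By (7), the mean of $\ln(d\tilde P/dP_0)$ under $\tilde P$ is at most $mI/8$. Since $|\ln x|\le|x-1|/\sqrt x$, its variance is

$$m\int\bar S\ln^2(\bar S/S)\le mI/4 .$$

So it is at most $(1+o(1))m/(8n)$ with probability tending to one.

Under $\tilde P$ the volley sizes $k_i$ are Poisson, and Jensen's inequality gives

$$\sum_i(\tilde{\mathbb E}k_i-m)^2\le m^2\int S\,(\bar S/S-1)^2\le m^2I/4 .$$

The sum of their variances is $O(nm)=o(m^2/n)$. With probability tending to one, therefore,

$$\sum_i(k_i-m)^2\le(1+o(1))\frac{m^2}{4n}.$$

In particular $\max_i|k_i-m|=o(m)$. Since $dP/dP_0=\prod_i\phi(k_i)$, the bound (6) shows that, on an event of $\tilde P$-probability at least $3/4$,

$$\ln\frac{dP}{d\tilde P}\ge-(1+o(1))\Big(\frac m{8n}+\frac{m^2}{8n(K-m)}\Big)=-(1+o(1))\frac\Lambda2 .$$

The same argument applies to the second configuration and leads to the same Poisson law for the pooled train. Each of the two pooled laws thus dominates $e^{-(1+o(1))\Lambda/2}$ times a part of this Poisson law of mass at least $3/4$. Their overlap is at least half that factor. Averaging over the coupled configurations and using (11), we obtain

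$$\operatorname{ov}(Q_n,Q_{n+1})\ge e^{-(1+\eta)\Lambda}.\tag{12}$$

**Step 3. A fixed number of volleys.** We claim that

$$\operatorname{Var}f(Y_i+Z)\le m^C\,\mathbb Ev(Y_i),\qquad i=n,\ n+1.\tag{13}$$

First fix a train $x$ and a mother time $t$ in the block. Let $\xi'_t$ be the volley with one afferent omitted. The Efron–Stein inequality over the afferents and the first term of (3) give

$$\operatorname{Var}g(x+\xi_t)\le m\int h(s-t)\,\mathbb E\big(\nabla_sg(x+\xi_t')\big)^2ds\le C\,\mathbb Ev(x+\xi'_t).$$

The omitted afferent is silent with probability $1-p\ge1/2$. Hence

$$\sigma^2(t):=\operatorname{Var}f(x+\xi_t+Z)\le C\,\mathbb Ev(x+\xi_t).$$

Next let $\mu(t)=\mathbb Eg(x+\xi_t)$. The total variation distance between $\xi_s$ and $\xi_t$ is at most $m\|h(\cdot-s)-h(\cdot-t)\|_1$. By (9), we can divide the block into $M\le m^C$ equal pieces such that this distance is at most $1/2$ within the same or adjacent pieces. For such $s$ and $t$, (5) yields

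$$(\mu(s)-\mu(t))^2\le4\sigma^2(s)+4\sigma^2(t).$$

Let $T$ be uniform in the block. Connect it to a uniform point of the first piece through independent uniform points of the intervening pieces. The triangle and Cauchy–Schwarz inequalities give $\operatorname{Var}\mu(T)\le16M^2\,\mathbb E\sigma^2(T)$. Thus

$$\operatorname{Var}g(x+\xi_T)\le m^C\,\mathbb Ev(x+\xi_T).$$

The Efron–Stein inequality over the $i$ volleys now proves (13).

**Step 4. A block with at least $n$ volleys.** Write $v_i=\mathbb Ev(Y_i)$ and $\bar g=\mathbb Eg(Y_n)$. Put

$$\Delta_n=\|g(Y_n)-\bar g\|_2,\qquad\Delta_i=\|g(Y_i)-g(Y_{i-1})\|_2\quad(i>n).$$

With $G=m^Ce^{(1+\eta)\Lambda}$, we have

$$\Delta_n^2\le Gv_n,\qquad\Delta_i^2\le G\,(v_{i-1}+v_i)\quad(i>n).$$

The first bound is (13). For $i=n+1$, split the difference into two fluctuations and a difference of means, and use (5), (12) and (13). For larger $i$, condition on the first $i-n-1$ volleys and absorb them into $f$.

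The number of mothers in a block has distribution $\pi=\pi_{4n}$, which satisfies $\pi(i+l)\le\pi(i)(4n)^l/l!$. The triangle inequality and Young's convolution inequality give

$$\sum_{i\ge n}\pi(i)\,\|g(Y_i)-\bar g\|_2^2\le\Big(\sum_{l\ge0}\sqrt{(4n)^l/l!}\Big)^2\sum_{i\ge n}\pi(i)\Delta_i^2\le G'\sum_i\pi(i)v_i ,\tag{14}$$

where $G'=2e^{8n}(1+4n)G$.

**Step 5. The whole time axis.** We follow the argument of [10, Theorem 2]. Divide time into cells of length $L/2$, and let block $i$ consist of cells $i$ and $i+1$. Let $\chi_i$ indicate that cell $i$ contains at least $n$ mothers. The mean number is $2n$, so $q=\mathbb E\chi_i\ge4/5$.

Let $\mathbb E_i$ and $\operatorname{Var}_i$ act on the volleys with mothers in cell $i$. Let $g_i$ be the conditional expectation of $g(Y)$ given the cells up to $i$. Then $\operatorname{Var}g(Y)=\sum_i\mathbb E\operatorname{Var}_ig_i$, and

$$g_i=\mathbb E_{i+1}\Big[\frac{\chi_{i+1}}q\,g_{i+1}\Big]+\mathbb E_{i+1}\Big[\Big(1-\frac{\chi_{i+1}}q\Big)g_{i+1}\Big].$$

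Apply convexity of the variance to the first term. Apply the Cauchy–Schwarz inequality to the second, which is a covariance. This gives

$$\mathbb E\operatorname{Var}_ig_i\le\frac2q\,\mathbb E[\chi_{i+1}\operatorname{Var}_ig]+\frac{2(1-q)}q\,\mathbb E\operatorname{Var}_{i+1}g_{i+1}.$$

Summing over $i$ and rearranging, we get

$$\operatorname{Var}g(Y)\le5\sum_i\mathbb E[\chi_{i+1}\operatorname{Var}_ig].$$

Choose $\epsilon_0$ so small that the functions $\beta_0$ of all blocks sum to at most $\beta$. The private noise then splits into independent parts $Z^{(i)}$, one per block, and a remainder. Put

$$v^{(i)}(x)=\operatorname{Var}\,\mathbb E[f(x+Z)\mid Z^{(i)}].$$

Centred projections onto independent variables are orthogonal, so $\sum_iv^{(i)}\le v$.

Now fix the volleys outside block $i$, and average $f$ over all noise except $Z^{(i)}$. The variance $\operatorname{Var}_ig$ is at most $\mathbb E_i(g-\bar g)^2$, and $\chi_{i+1}=1$ forces at least $n$ mothers into the block. Therefore (14) yields

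$$\mathbb E[\chi_{i+1}\operatorname{Var}_ig]\le G'\,\mathbb Ev^{(i)}(Y).$$

Condition (2) holds with $\Gamma=5G'$. Since $n+\ln m=o(\Lambda)$ and $\eta$ is arbitrary, $-\ln(1-R)\le(1+o(1))\Lambda$.

### 2.5 A Unit That Attains the Bound

The unit fits mother times to overlapping stretches of its input, aligns the fits, and fires according to the resulting count. Put

$$\ell=\lceil\sqrt m\,\ln W\rceil,\qquad B=\frac{\ell\ln W}{W_-},\qquad\Omega=[-3\ell,3\ell].$$

Then $\Lambda=o(\ell)$, $B\ge m^{1/C}$ and $B=o(\sqrt m/\ln W)$.

We describe the fit centred at time zero. A *candidate* is a configuration of at most $16\lambda\ell$ mothers $t_i'$, with repetitions allowed, on a grid of spacing $m^{-A}$ in $[-4\ell,4\ell]$. Its profile is $S'=\beta+\sum_ih(\cdot-t_i')$. By (9), we can fix $A\ge3$ so that rounding this many mothers to the grid changes the profile by at most $m^{-3}$.

A candidate is *admissible* if

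$$\Big|\frac{X(J)}m-\int_JS'\Big|\le\frac12-\eta\tag{15}$$

for all intervals $J\subset\Omega$ of length at most $B$ with endpoints on the grid. The *fit* is an admissible candidate that maximizes

$$\mathcal L(S')=\int_\Omega\ln S'\,dX-m\int_\Omega S' .$$

Ties are broken by a fixed rule, and the fit is empty if no candidate is admissible.

Except with probability $e^{-\ell/C}$, there are at most $16\lambda\ell$ true mothers in $[-4\ell,4\ell]$, and no other mother sends a spike into $\Omega$. In Steps 1–3 we assume this bound on their number and delete the other mothers. Let $S$ be the true profile and $S^\circ$ its version rounded to the grid.

**Step 1. The rounded truth is admissible.** Fix $J$, and let $\nu$ be the number of mothers within distance $B$ of it. A volley whose jitter density has mass $a$ in $J$ adds $m(a-pa^2)$ to the conditional variance of $X(J)$. Because $p\le1/2$, this is at most $m(1-p)$. The distant mothers and the private noise together add at most $CmB$.

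By Bernstein's inequality, $S^\circ$ violates (15) with conditional probability at most

$$2\exp\Big(-\frac{(1-4\eta)^2\,m}{8\,[(1-p)\nu+CB]}\Big).$$

For $\nu\le\sqrt m/\ln W$ this is at most $e^{-\ell/C}$. A larger value of $\nu$ satisfies $B=o(\nu)$ and has probability at most

$$(3e\lambda B/\nu)^\nu\le\exp\big(-(1-o(1))\,\nu\ln W_-\big).$$

By the inequality of arithmetic and geometric means, the two exponents add up to at least $(1-o(1))(1-4\eta)\sqrt{1-\eta}\,\Lambda$. There are only polynomially many choices of $J$ and $\nu$. Hence $S^\circ$ is admissible except with probability $e^{-(1-5\eta)\Lambda}$.

**Step 2. The fitted profile is close to the true one.** With Poisson volley sizes, $X$ would be conditionally Poisson with intensity $mS$. Every candidate would then satisfy

$$\mathbb E\,e^{(\mathcal L(S')-\mathcal L(S^\circ))/2}=\exp\Big(-\frac m2\int_\Omega\big(\sqrt{S'}-\sqrt{S^\circ}\big)^2+o(1)\Big).$$

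By (6), binomial sizes increase probabilities by a factor of at most $e^{C\ell}$. There are at most $e^{C\ell\ln m}$ candidates. Markov's inequality and a union bound show that, except with probability $e^{-\ell}$, every candidate with $\mathcal L(S')\ge\mathcal L(S^\circ)$ obeys

$$\int_\Omega\big(\sqrt{S'}-\sqrt S\big)^2\le C\ell\,\frac{\ln m}m .$$

If $S^\circ$ is admissible, this applies to the fit.

Let $F_l$ be the restriction of $S-S'$ to $[l,l+1)$. The suprema of $S+S'$ over the unit intervals in $\Omega$ sum to at most $C\ell$. The Cauchy–Schwarz inequality gives the first bound below, and the tails of $h$ give the second:

$$\sum_{[l,l+1)\subset\Omega}\|F_l\|_2\le C\ell\sqrt{\frac{\ln m}m},\qquad\sum_{l\in\mathbb Z}\|F_l\|_2\le C\ell .\tag{16}$$

**Step 3. The counting error is constant at most times.** Let $u$ be the true counting function minus the fitted one. It takes integer values. Its smoothed version $y=u*h$ has derivative $S-S'$. With $\psi_-(t)=W_-\psi(W_-t)$,

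$$u-y=(u-u*\psi_-)+\kappa*(S-S'),\qquad\hat\kappa(\omega)=\frac1{\mathrm i\omega}\Big(\frac{\hat\psi(\omega/W_-)}{\hat h(\omega)}-1\Big).$$

The function $u$ has total variation at most $C\ell$, so the first term has $L^1$ norm at most $C\ell/W_-$.

The multiplier $\hat\kappa$ is smooth at the origin. It and its first two derivatives are bounded by

$$\kappa_0=\sqrt{m/\ln m}\,\big/\,W_- .$$

To see this, note that all derivatives of $\hat h$ are bounded.

- In case (S), $1/|\hat h|\le m^{o(1)}$ on $|\omega|\le2W_-$, which suffices.
- In case (P), apply the Landau–Kolmogorov inequality $\|F^{(i)}\|_\infty\le C_a\|F\|_\infty^{1-i/a}\|F^{(a)}\|_\infty^{i/a}$ on half-lines, with $a$ arbitrarily large. It gives $|\hat h^{(i)}(\omega)|\le|\omega|^{-\alpha+o(1)}$. The required norms are then at most $W_-^{\alpha-1+o(1)}\le\kappa_0$.

Plancherel's identity now yields

$$\big\|(1+(t-l)^2)\,(\kappa*F_l)\big\|_2\le C\kappa_0\|F_l\|_2 .$$

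So the $L^1$ norm of $\kappa*F_l$ on $[-\ell,\ell]$ is at most $C\kappa_0\|F_l\|_2$. If $F_l$ lies outside $\Omega$, there is an additional factor $\ell^{-3/2}$. By (16),

$$\int_{-\ell}^{\ell}|u-y|\,dt\le C\ell/W_-=o(B).\tag{17}$$

Call $t\in[-\ell,\ell]$ *good* if $|u(t)-y(t)|<\eta/2$. By (17), the other times have total length $o(B)$, so every subinterval of length $B/2$ contains a good time. Both $S^\circ$ and $S'$ satisfy (15), and therefore

$$|y(t)-y(s)|\le1-2\eta+o(1)\qquad\text{for }|t-s|\le B .$$

At two good times this close, the integers $u(t)$ and $u(s)$ differ by less than one and must be equal. Thus $u$ takes a single value on all good times.

**Step 4. Aligning the fits.** Perform the fit around every time $i\ell$. Let $\mathcal N_i$ and $\hat{\mathcal N}_i$ be the true and fitted counting functions, normalized to vanish at $i\ell$. Call fit $i$ *successful* if both of the following hold:

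- at most $16\lambda\ell$ mothers lie within $4\ell$ of $i\ell$;
- $\hat{\mathcal N}_i-\mathcal N_i$ equals a constant $b_i$ on $[(i-1)\ell,(i+1)\ell]$, apart from a set of length less than $\ell/4$.

Put $b_i=0$ otherwise. By Steps 1–3, a fit fails with probability at most $2e^{-(1-5\eta)\Lambda}$.

Let $o_i$ be the lower median of $\hat{\mathcal N}_i-\hat{\mathcal N}_{i+1}$ over $[i\ell,(i+1)\ell]$. This is an integer between 0 and $C\ell$. The unit emits $o_i$ spikes during $((i+4)\ell,(i+5)\ell]$, so it is causal and has finite memory.

Let $\nu_i$ be the true number of mothers in $(i\ell,(i+1)\ell]$, and define $e_i$ by

$$o_i=\nu_i+b_i-b_{i+1}+e_i .$$

If both fits are successful, then $e_i=0$. In every case $|b_i|\le C\ell$ and $|e_i|\le\nu_i+C\ell$. Hence $\mathbb Ee_i^2\le m^Ce^{-(1-5\eta)\Lambda}$.

Distant errors are nearly independent. For $|l|\ge20$, recompute $e_0$ and $e_l$ using only mothers within $|l|\ell/2$ of the times $0$ and $l\ell$, respectively. The recomputed variables are independent. Each differs from the original by at most $C\ell$, and does so with probability at most $Cme^{-|l|\ell/C}$. Thus $|\operatorname{Cov}[e_0,e_l]|\le m^Ce^{-|l|\ell/C}$, and

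$$\operatorname{Var}\sum_{i=0}^{T-1}e_i\le T\,m^Ce^{-(1-5\eta)\Lambda}.$$

Let $O_a$ be the output count of unit $a$ over $T$ consecutive intervals. The terms $b_i$ telescope. So $O_a$ equals the common mother count, of variance $\lambda\ell T$, plus a term bounded by $C\ell$, plus the sum of that unit's errors. For sufficiently large $T$,

$$1-\operatorname{Corr}[O_1,O_2]=\frac{\operatorname{Var}[O_1-O_2]}{2\operatorname{Var}O_1}\le e^{-(1-6\eta)\Lambda}.$$

Letting $\eta$ tend to zero sufficiently slowly with $m$, and combining with Sec. 2.4, proves Theorem 2. ∎

## 3 Discussion

### 3.1 Summary of Results

Schultze-Kraft et al. [1] showed that synchronous input permits a transmission coefficient above one. Theorem 1 limits this surplus for all neuron models and any bounded jitter density. At fixed jitter and volley rate, the gain over the excitatory count correlation disappears as that correlation tends to zero.

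Theorem 2 gives the exact exponent at high correlation, for regular jitter and $p\le1/2$. A residual $1-\rho_{\rm in}$ of order $1/m$ can be reduced to $e^{-(1+o(1))\Lambda}$ and no further. To leading order, $\Lambda$ depends only on $m$, $p$ and the smoothness of the jitter. At given $m$, the volley rate, the private noise level and the width of the jitter all drop out.

### 3.2 Mechanism That Limits Noise Suppression

An isolated volley is missed with a probability exponentially small in $m$. One might therefore expect $1-R$ to be exponentially small as well. The proofs show why it is much larger.

The input does not resolve the mother times at frequencies above $W$. A run of $n$ mothers packed at a density of order $W$ has probability about $e^{-n\ln W}$. Within such a run, small displacements remove the resolvable traces of an additional mother, except for the total spike count. That count has variance about $nm(1-p)$, and it is ambiguous when it is off by $m/2$. The probability of both events is about

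$$\exp\Big(-n\ln W-\frac m{8(1-p)n}\Big),$$

and its maximum over $n$ is $e^{-\Lambda}$. Smoother jitter lowers $W$, so a longer and less dense run suffices. Sec. 2.4 shows that no choice of output avoids this ambiguity, and Sec. 2.5 shows that no other error need be more frequent.

### 3.3 Limitations and Possible Extensions

Theorem 2 is asymptotic. Our error terms decay slowly, especially for Gaussian jitter, so it gives no numerical prediction for cortical volley sizes. Theorem 1 has no such restriction. Its reference value (1) differs from the input correlation of [1], which is measured between membrane potentials and includes inhibition.

The optimal unit is a mathematical construction and uses very long counting windows. We have not determined the optimum in a fixed millisecond window, or the best performance of integrate-and-fire neurons. We also assume that a neuron sees only its pooled train. A cell that knew which synapses are shared could simply copy one of them.

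Theorem 2 does not cover jitter whose Fourier transform has real zeros, such as uniform or triangular jitter. The bound of Sec. 2.4 uses only (8), (9) and the tails of $h$, but the construction of Sec. 2.5 divides by $\hat h$.

### 3.4 Conclusion

With exactly coincident input spikes, an ideal pair of neurons can remove its private noise completely. Regular jitter, however narrow, leaves a residue. For large volleys, its size is set by the rare runs in which the volleys can no longer be counted.
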